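\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}

\title{\textbf{An elementary proof of the asymptotic representations for
Spearman's footrule correlation coefficient}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xia, Guan and Xu used empirical processes and U-statistics to obtain two
asymptotic representations of Spearman's footrule under independence. We prove
both by short second-moment calculations. The first representation follows from
the triangle inequality, the variance of a binomial variable, and the fact that
a centered row of a matrix sums to zero. The second is an exact orthogonal
decomposition, which also gives the variances of both representations. The
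remainder in the first representation improves from $o_p(n^{-1/2})$ to at most
$\sqrt6/(n-1)$ in $L^2$. No limit theorem is needed until the last step, where
the ordinary central limit theorem gives asymptotic normality.
\end{abstract}

\section{Introduction}

Rank correlations measure association without a model for the marginal
distributions. One of the oldest is Spearman's footrule \citep{spearman}, which
is based on the total absolute displacement between two rankings. For a
continuous pair $(X,Y)$ with copula $C$, it estimates
$$\varphi_C=1-3\int_{[0,1]^2}|u-v|\,dC(u,v),$$
a quantity that vanishes when $X$ and $Y$ are independent \citep{nelsen}.

Ranks are dependent even when the observations are not, so it is useful to
approximate a rank statistic by a sum of independent variables. \citet{hajek}
did this in mean square for linear permutation statistics; see also Chapter 13
of \citet{vdv}. \citet{angus} treated the oscillation of a random permutation by
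coupling it with independent uniform variables. \citet[Theorem 5.1]{shi}
extended H\'ajek's representation to a large class of multivariate rank tests of
independence.

For the footrule, asymptotic normality under independence is due to
\citet{dg}, and \citet{sen} gave a martingale proof. \citet{genest} review the
subject and treat dependent pairs as well. More recently, \citet{xia} gave two
asymptotic representations. In the first, the normalized ranks are replaced by
independent uniform variables. The second is the H\'ajek projection of the
first. Their argument uses a Donsker class, the Glivenko--Cantelli theorem, an
asymptotic equicontinuity lemma and the projection theorem for U-statistics.

We prove all three theorems of \citet{xia} without these tools. The error in the
first representation is a centered diagonal sum of an $n\times n$ random matrix
whose entries have mean square $O(1/n)$. Under independence, the rows and the
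columns of this matrix can be permuted separately without changing its law. This
symmetry alone shows that the centered sum has mean square $O(1)$, as it would
if the entries were independent. The second representation comes from centering
the kernel $|u-v|$ in each variable.

\section{Asymptotic representations}

Table \ref{tab:notation} lists the three statistics and their moments under
independence. The variance of $\varphi_n$ is classical (see \citealp{dg}) and is
not used in any proof below.

\begin{table}[htbp]
\centering
\caption{The three statistics and their null moments.}\label{tab:notation}
\begin{tabular}{lcccc}
\toprule
 & Symbol & Definition & Mean & Variance\\
\midrule
Spearman's footrule & $\varphi_n$ & \eqref{eq:phi} & 0 &
  $\frac{2n^2+7}{5(n+1)(n-1)^2}$\\[3pt]
First representation & $\varphi_n'$ & \eqref{eq:phi1} & 0 &
  $\frac{2n^2}{5(n+1)^2(n-1)}$\\[3pt]
Second representation & $\varphi_n''$ & \eqref{eq:phi2} & 0 &
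  $\frac{2n}{5(n+1)^2}$\\
\bottomrule
\end{tabular}
\end{table}

Let $n\geq2$, and let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d.\ copies of a pair
$(X,Y)$ with continuous marginal distribution functions $F$ and $G$. In terms of
the ranks $R_i=\sum_k\mathbb I(X_k\leq X_i)$ and
$S_i=\sum_k\mathbb I(Y_k\leq Y_i)$, the footrule coefficient is
\begin{equation}\label{eq:phi}
\varphi_n=1-\frac{3}{n^2-1}\sum_{i=1}^n|R_i-S_i|.
\end{equation}
Put $U_i=F(X_i)$ and $V_i=G(Y_i)$. When $X$ and $Y$ are independent, these $2n$
variables are independent and uniform on $(0,1)$. Almost surely they are
distinct, and then, since $F$ and $G$ are nondecreasing, $R_i$ and $S_i$ are also
the ranks of $U_i$ and $V_i$ in their respective samples.

The following three results are Theorems 2.1--2.3 of \citet{xia}, with explicit
mean square errors added. They are proved in Appendix \ref{app}.

\begin{theorem}[\textbf{The first asymptotic representation}]\label{thm1}
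Let $X$ and $Y$ be independent, and set
\begin{equation}\label{eq:phi1}
\varphi_n'=\frac{3n^2}{n^2-1}\left(\frac1{n^2}\sum_{i=1}^n\sum_{j=1}^n|U_i-V_j|
-\frac1n\sum_{i=1}^n|U_i-V_i|\right).
\end{equation}
Then
$$\E(\varphi_n-\varphi_n')^2\leq\frac{6}{(n-1)^2},\qquad \E\varphi_n'=0,\qquad
\Var(\varphi_n')=\frac{2n^2}{5(n+1)^2(n-1)}.$$
In particular, $\varphi_n-\varphi_n'$ is $O_p(n^{-1})$, and hence
$o_p(n^{-1/2})$.
\end{theorem}

The double sum can in turn be removed, with an error of the same order.

\begin{theorem}[\textbf{The second asymptotic representation}]\label{thm2}
Let $X$ and $Y$ be independent. The H\'ajek projection
$\sum_k\E(\varphi_n'\mid U_k,V_k)$ of $\varphi_n'$ equals
\begin{equation}\label{eq:phi2}
\varphi_n''=\frac3{n+1}\sum_{i=1}^n
\left(\frac23-|U_i-V_i|-U_i(1-U_i)-V_i(1-V_i)\right),
\end{equation}
and
$$\E(\varphi_n'-\varphi_n'')^2=\frac{2n}{5(n+1)^2(n-1)},\qquad
\E\varphi_n''=0,\qquad \Var(\varphi_n'')=\frac{2n}{5(n+1)^2}.$$
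\end{theorem}

Since the terms of \eqref{eq:phi2} are i.i.d., the two representations determine
the limit law.

\begin{theorem}[\textbf{The limiting null distribution}]\label{thm3}
Let $X$ and $Y$ be independent. Each of $\sqrt n\varphi_n$, $\sqrt n\varphi_n'$
and $\sqrt n\varphi_n''$ converges in distribution to $N(0,2/5)$.
\end{theorem}

\begin{remark}
The earlier proofs for the footrule each rely on a substantial limit theorem.
\citet{dg} apply the combinatorial central limit theorem of
\citet{hoeffding51}, and \citet{sen} apply martingale limit theory; both
arguments concern the limit law of $\varphi_n$. \citet{genest} work with the
empirical copula process. \citet{xia} apply Lemma 19.24 of \citet{vdv} to the
empirical measure of the sample, and again to that of the $n^2$ dependent pairs
$(X_i,Y_j)$. Here both applications are replaced by the elementary inequality in
Lemma \ref{lem:array}.
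\end{remark}

\begin{remark}
The closest earlier method is that of \citet{hajek}, and the idea of comparing a
rank statistic in mean square with a function of the underlying uniform
variables is his. His theorem concerns scores of product form, which $|r-s|$ is
not. Lemma \ref{lem:array} is a weak form, for random matrices, of the
permutation variance formula of \citet{hoeffding51}, and its proof uses the
zero-sum device familiar from sampling without replacement. The centering in
Lemma \ref{lem:kernel} goes back to \citet{hoeffding48}. Our contribution is the
short route through these ideas. Working directly with the symmetry of the error
matrix avoids order statistics, their independence from the ranks, the exact
permutation variance, and any approximation theorem for scores.
\end{remark}

\section{Finite-sample studies}

\citet{xia} examined the representations by simulation. Theorems \ref{thm1} and
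\ref{thm2} hold for every $n\geq2$, so we can instead evaluate the formulas.
Table \ref{tab:values} gives the results, with $\|Z\|_2=(\E Z^2)^{1/2}$. The
first three rows are close to the simulated root mean square errors in their
Table 2. The last two rows concern the distance between statistics computed from
the same sample. They decrease at the rate $n^{-1}$, while the first three
decrease at the rate $n^{-1/2}$.

\begin{table}[htbp]
\centering
\caption{Root mean squares under independence.}\label{tab:values}
\begin{tabular}{lcccc}
\toprule
 & $n=10$ & $n=20$ & $n=50$ & $n=100$\\
\midrule
$\|\varphi_n\|_2$   & 0.2156 & 0.1459 & 0.0904 & 0.0636\\
$\|\varphi_n'\|_2$  & 0.1917 & 0.1382 & 0.0886 & 0.0629\\
$\|\varphi_n''\|_2$ & 0.1818 & 0.1347 & 0.0877 & 0.0626\\
\midrule
Upper bound for $\|\varphi_n-\varphi_n'\|_2$ & 0.2722 & 0.1290 & 0.0500 & 0.0248\\
$\|\varphi_n'-\varphi_n''\|_2$ & 0.0606 & 0.0309 & 0.0125 & 0.0063\\
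\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}

Under independence, both representations of Spearman's footrule follow from
second-moment calculations, and both have an $L^2$ error of order at most $1/n$.
Apart from the value of the constant, the replacement of ranks by uniform
variables uses only that $|u-v|$ is Lipschitz. It therefore applies to other
Lipschitz kernels, such as the kernel $|u+v-1|-|u-v|$ of Gini's gamma.

\appendix
\section{Appendix}\label{app}

For an $n\times n$ matrix $a=(a_{ij})$, write
$$D(a)=\frac1n\sum_{i,j}a_{ij}-\sum_i a_{ii}.$$
The map $D$ is linear and vanishes on matrices of the form $a_{ij}=x_i+y_j$.

\begin{lemma}\label{lem:kernel}
Let $h(u,v)=\frac23-|u-v|-u(1-u)-v(1-v)$ and $h_{ij}=h(U_i,V_j)$, where all the
$U_i$ and $V_j$ are independent and uniform on $(0,1)$. Then $h$ integrates to
zero in each variable, and the $n^2$ variables $h_{ij}$ are uncorrelated, with
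mean $0$ and variance $2/45$.
\end{lemma}

\begin{proof}
The first claim follows from $\int_0^1|u-v|\,dv=\frac12-u(1-u)$ and the symmetry
of $h$. It gives $\E h_{ij}=0$. It also gives $\E h_{ij}h_{kl}=0$ for
$(i,j)\neq(k,l)$: integrate first over $U_i$ if $i\neq k$, and over $V_j$
otherwise. Finally, $h_{11}$ is orthogonal to functions of $U_1$ alone and of
$V_1$ alone, so
\begin{align*}
\E h_{11}^2=-\E\bigl(|U_1-V_1|\,h_{11}\bigr)
&=-\frac23\cdot\frac13+\frac16+2\int_0^1u(1-u)\Bigl(\frac12-u(1-u)\Bigr)du\\
&=-\frac29+\frac16+\frac1{10}=\frac2{45}.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:array}
Let $a$ be an $n\times n$ random matrix with square-integrable entries. If its
law is unchanged by every permutation of the rows and by every permutation of
the columns, then $\E D(a)^2\leq2n\,\E a_{11}^2$.
\end{lemma}

\begin{proof}
Center each row by putting $b_{ij}=a_{ij}-\frac1n\sum_k a_{ik}$. Then $b$ has
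the same invariance, and $D(a)=-\sum_i b_{ii}$. Centering a row does not
increase its sum of squares, so $\E b_{11}^2\leq\E a_{11}^2$. Multiplying
$\sum_j b_{2j}=0$ by $b_{11}$ and taking expectations gives
$(n-1)\E b_{11}b_{22}=-\E b_{11}b_{21}$. Hence, by the Cauchy--Schwarz
inequality,
\[
\E D(a)^2=n\E b_{11}^2+n(n-1)\E b_{11}b_{22}
=n\E b_{11}^2-n\E b_{11}b_{21}\leq2n\E b_{11}^2.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm1}}]
Each set of ranks is a permutation of $1,\dots,n$, so
$\sum_{i,j}|R_i-S_j|=2\sum_{d=1}^{n-1}d(n-d)=n(n^2-1)/3$. The definitions
\eqref{eq:phi} and \eqref{eq:phi1} therefore read
\begin{equation}\label{eq:D}
\varphi_n=\frac3{n^2-1}D\bigl(|R_i-S_j|\bigr),\qquad
\varphi_n'=\frac3{n^2-1}D\bigl(n|U_i-V_j|\bigr).
\end{equation}
Let $a_{ij}=|R_i-S_j|-n|U_i-V_j|$. Permuting $U_1,\dots,U_n$ permutes the rows
of $a$, and permuting $V_1,\dots,V_n$ permutes its columns. Neither operation
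changes the joint law of these $2n$ i.i.d.\ variables, so Lemma \ref{lem:array}
applies to $a$.

By the triangle inequality, $|a_{11}|\leq|(R_1-nU_1)-(S_1-nV_1)|$, and the two
terms in parentheses are i.i.d. Given $U_1=u$, the variable $R_1-1$ is binomial
with parameters $n-1$ and $u$. Thus
$$\E a_{11}^2\leq2\E(R_1-nU_1)^2
=2\int_0^1\bigl\{(n-1)u(1-u)+(1-u)^2\bigr\}du=\frac{n+1}3,$$
and
$$\E(\varphi_n-\varphi_n')^2=\frac{9\,\E D(a)^2}{(n^2-1)^2}
\leq\frac{6n(n+1)}{(n^2-1)^2}\leq\frac6{(n-1)^2}.$$

For the moments, note that $|U_i-V_j|+h_{ij}$ has the form $x_i+y_j$. We may
therefore replace $|U_i-V_j|$ by $-h_{ij}$ in \eqref{eq:D}, which gives
\begin{equation}\label{eq:orth}
\varphi_n'=\frac3{n+1}\sum_i h_{ii}-\frac3{n^2-1}\sum_{i\neq j}h_{ij}.
\end{equation}
By Lemma \ref{lem:kernel}, $\E\varphi_n'=0$ and
\begin{equation}\label{eq:var}
\Var(\varphi_n')=\frac{2n}{5(n+1)^2}+\frac{2n}{5(n+1)^2(n-1)}
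=\frac{2n^2}{5(n+1)^2(n-1)},
\end{equation}
where the two summands are the variances of the two terms in \eqref{eq:orth}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm2}}]
The first term of \eqref{eq:orth} is $\varphi_n''$. Both terms have mean zero,
and their variances were found in \eqref{eq:var}. Since $h$ integrates to zero
in each variable, $\E(h_{ij}\mid U_k,V_k)=0$ unless $i=j=k$. Hence
$\E(\varphi_n'\mid U_k,V_k)=3h_{kk}/(n+1)$, and summing over $k$ gives
$\varphi_n''$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm3}}]
The variables $3h_{ii}$ are i.i.d.\ with mean $0$ and variance $2/5$. By the
central limit theorem,
$\sqrt n\varphi_n''=\frac n{n+1}\,n^{-1/2}\sum_i3h_{ii}$ converges in
distribution to $N(0,2/5)$. By Theorems \ref{thm1} and \ref{thm2}, both
$\sqrt n(\varphi_n-\varphi_n')$ and $\sqrt n(\varphi_n'-\varphi_n'')$ tend to
zero in $L^2$. Slutsky's lemma gives the other two limits.
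\end{proof}

\end{document}
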